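# The Stochastic Constrained Linear-Quadratic Regulator Is PSPACE-Hard: Limits of Global Optimization in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that globally optimal constrained control is intractable even when the model is known and the problem is convex. Consider the average-cost linear-quadratic regulator with standard Gaussian noise, identity cost matrices and inputs confined to a cube. We prove that its optimal cost is PSPACE-hard to approximate within any polynomial factor, even if $A^2=0$ and the data are polynomially bounded integers. Unless complexity classes collapse, no polynomial-time learning algorithm approaches the optimum, and no polynomial-size network represents a near-optimal policy. The method also gives PSPACE-hardness for delay-optimal scheduling and for multistage stochastic linear programming with independent noise, the case left open by Dyer and Stougie. In the other direction, when the conditioning of the regulator is bounded, an off-policy algorithm finds a feasible policy within $\varepsilon$ of the best of all policies, in time polynomial in the dimension and $1/\varepsilon$.

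## I. Introduction

### A. Background

Constrained reinforcement learning (CRL) minimizes one long-run cost while keeping others below given limits. Tian, Liu, Huang and Luo [1] study it for average-cost constrained Markov decision processes (CMDPs) [2] with continuous states and actions. They parameterize the policy by a neural network and apply successive convex approximation. Their guarantee is convergence from a feasible initial policy to a Karush-Kuhn-Tucker (KKT) point.

One would like to find a feasible policy from scratch, and then a globally optimal one. The obstacle identified in [1] is the non-convexity caused by the parameterization. Yet both applications in [1] have a convex core. The constrained linear-quadratic regulator (LQR) is a convex program in the control process, and so is queue control once the rate region is convex. This raises a basic question:

*Can a known, stable, convex CMDP be solved to global optimality in polynomial time?*

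We show that the answer is no in general, unless complexity classes collapse. For regulators of bounded conditioning, the answer is yes in every dimension.

### B. Related Works

**Global guarantees in CRL:** Efficient average-cost algorithms with sublinear regret exist for tabular models [3] and linear MDPs [4]. For general parameterizations, the guarantees contain an approximation error of the policy class [5], [6]. These results do not say whether the error can be made small at polynomial cost.

**Constrained linear control:** With unbounded inputs, the LQR with average quadratic constraints is a semidefinite program [7], and the unconstrained LQR can be learned efficiently [8]. The stochastic LQR with bounded inputs has been studied since at least 1969 [9]. The usual tools are performance bounds [10] and restricted policy classes [11]. We know of no earlier inapproximability result for it.

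**Complexity of stochastic optimization:** Games against nature are PSPACE-hard [12]. Interactive proofs give hardness of approximation for such games [13] and rule out succinct solutions of factored MDPs [14]. Hardness is also known for closed queueing networks [15] and for scheduling with combinatorial interference [16]. All of these rely on discrete decisions.

For continuous decisions, two-stage stochastic programs are #P-hard [17], [18]. Dyer and Stougie [17] proved PSPACE-hardness for multistage programs whose noise law depends on earlier decisions, and left the standard case open. Shapiro and Nemirovski [19] argued, without a hardness proof, that the standard case is intractable even at moderate accuracy.

**Algorithms for convex multistage problems:** The usual bounds are exponential in the dimension [20] or in the number of stages [21]. Gradient methods evaluated recursively on the scenario tree avoid both, at a cost superpolynomial in $1/\varepsilon$ [22], [23]. Our algorithm combines that idea with multilevel Picard iteration [24], which was applied to Bellman equations with finite action sets in [25].

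### C. Contributions

- **Hardness of the constrained LQR:** Approximating the optimal cost and deciding feasibility are PSPACE-hard, for instances specified only by two integer matrices $A$ and $B$ (Theorem 1). This limits both learning algorithms and policy representations (Corollary 1).
- **Global optimization under bounded conditioning:** A multilevel off-policy algorithm competes with all policies in polynomial time. The number of transitions it needs does not depend on the dimension (Theorem 2).
- **Two further hardness results:** We treat single-hop scheduling with polyhedral rate regions (Theorem 3) and multistage stochastic linear programming (Corollary 2).

Section II states the problem and Section III describes the algorithm. Section IV contains the main theorems, Section V the applications, and Section VI the conclusion. The main proofs are in the appendices.

## II. Problem Formulation

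A CMDP has states $s_t$, actions $a_t\in\mathcal A$ and costs $C_0,\dots,C_m$. A policy $\pi$ may be randomized and may use the whole history. Unless stated otherwise, $s_0=0$. We consider

$$
J^*=\inf_\pi\{J_0(\pi):J_i(\pi)\le c_i,\ i=1,\dots,m\},\qquad
J_i(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}C_i(s_t,a_t). \tag{1}
$$

This is the problem of [1] without a parameterization of the policy.

*Example 1 (Delay-Constrained Scheduling):* There are $N_q$ queues with

$$q(t+1)=[q(t)+\mathrm{arr}(h_t)-r(t)]^+ .$$

The channel state $h_t$ is an observed, uncontrolled, finite Markov chain. The rate vector $r(t)$ is any point of a polytope $\{r\ge0:M_{h_t}r\le b_{h_t}\}$ with nonnegative integer data. The cost is the total backlog, whose average is proportional to the mean delay.

*Example 2 (Constrained LQR):* The dynamics and costs are

$$
s_{t+1}=As_t+Ba_t+w_t,\qquad C_i(s,a)=s^{\mathsf T}Q_is+a^{\mathsf T}R_ia. \tag{2}
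$$

Here $s_t\in\mathbb R^{n_s}$, the set $\mathcal A\subset\mathbb R^{n_a}$ is compact and convex, the $w_t$ are i.i.d., and $Q_i,R_i\succeq0$. The **saturated LQR** is the special case

$$m=0,\qquad Q_0=I,\qquad R_0=I,\qquad w_t\sim\mathcal N(0,I),\qquad \mathcal A=[-1,1]^{n_a}.$$

Unmarked norms are Euclidean, operator or $L^2$ norms. The algorithm uses the following assumption.

**Assumption 1** *(Conditioning of Example 2).* There are known $\kappa\ge2$ and $\varrho>0$ such that:

1. $\|A^k\|\le\kappa(1-1/\kappa)^k$ for all $k\ge0$, the norms $\|B\|,\|Q_i\|,\|R_i\|$ are at most $\kappa$, and $R_0\succeq I/\kappa$.
2. $\|a\|\le\varrho$ on $\mathcal A$, and $\mathbb E\|w_t\|^4\le\varrho^4$.
3. Some policy, not necessarily known, has $J_i\le c_i-\varrho^2/\kappa$ for all $i\ge1$.

The number $\varrho$ only fixes the units. We rescale so that $\varrho=1$ in Section III and Appendix D.

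## III. Multilevel Off-Policy Algorithmic Framework

The algorithm knows the matrices in (2) and can compute the projection $\Pi$ onto $\mathcal A$. It does not know the noise law. Transitions $(s,a,s')$ recorded under any behavior policy supply independent noise samples $s'-As-Ba$.

### A. Challenges of Solving Problem (1)

Extend the noise to all integer times and put $\omega_t=(w_{t-1},w_{t-2},\dots)$. Let $\mathcal U\subset L^2$ be the convex set of measurable maps $u:\omega_0\mapsto u(\omega_0)\in\mathcal A$. Each $u$ defines a stationary process

$$
a_t=u(\omega_t),\qquad s_t=\sum_{k\ge0}A^k\big(Ba_{t-1-k}+w_{t-1-k}\big). \tag{3}
$$

Its costs $J_i(u)$ are convex quadratic functions of $u$, and Appendix D shows that nothing is lost by optimizing over $\mathcal U$.

The difficulty is that each gradient contains a conditional expectation of the previous iterate. Nesting $\log(1/\varepsilon)$ sample averages, each of size $\mathrm{poly}(1/\varepsilon)$, takes superpolynomial time.

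### B. Summary of the Algorithm

Let $G_i(u)=J_i(u)-c_i+\varepsilon'$ be slightly tightened constraints. For a multiplier $\lambda\ge0$, put

$$\mathcal L=J_0+\sum_i\lambda_iG_i,\qquad Q=Q_0+\sum_i\lambda_iQ_i,\qquad R=R_0+\sum_i\lambda_iR_i .$$

We use a quadratic surrogate as in [1], but over $\mathcal U$:

$$\mathcal L(u)+\langle\nabla\mathcal L(u),u'-u\rangle+\eta^{-1}\|u'-u\|^2 .$$

Its minimizer over $u'\in\mathcal U$ is $\Pi\,\mathcal Tu$, where $\mathcal Tu=u-\frac\eta2\nabla\mathcal L(u)$ and $\Pi$ acts pointwise. The random function $U_n$ defined below approximates the fixed point of this map. Appendix D gives all parameter values.

> **Algorithm 1: Multilevel Off-Policy Optimization**
>
> Set $\lambda^1=0$. For $\nu=1,\dots,N_0$:
> 1. Draw a fresh copy $U^\nu$ of $U_n$ for the multiplier $\lambda^\nu$, using (5).
> 2. Compute the estimate $\hat G^\nu$ of $G(U^\nu)$, using (6).
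> 3. Project $\lambda^\nu+\beta\hat G^\nu$ onto $\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$ to obtain $\lambda^{\nu+1}$.
>
> Output the policy $a_t=\bar U(\omega_t)$, where $\bar U=N_0^{-1}\sum_\nu U^\nu$ and the noise before time $0$ is set to zero.

### C. Estimation of the Gradients and Constraints

Let $p_j=\kappa^{-1}(1-1/\kappa)^j$ for $j\ge0$. A *sample* $\chi$ consists of independent indices $j,k\sim p$ and, if $j\ge k$, fresh noise values $w_0,\dots,w_{j-k}$. Together with $\omega_0$, it determines $\omega_{j-k}$ and $w_{j-k}$. Define

$$
\mathcal T_\chi u(\omega_0)=(I-\eta R)u(\omega_0)-\eta W\big(Bu(\omega_{j-k})+w_{j-k}\big),\qquad
W=\frac{B^{\mathsf T}(A^{\mathsf T})^jQA^k}{p_jp_k}. \tag{4}
$$

Write $\mathrm{Avg}_r[X]$ for the mean of $r$ independent copies of $X$. Set $U_0=0$ and

$$
U_n=\Pi\Big(\mathrm{Avg}_{M^n}[\mathcal T_\chi0]+\sum_{l=1}^{n-1}\mathrm{Avg}_{M^{n-l}}\big[\mathcal T_\chi U_l-\mathcal T_\chi U_{l-1}\big]\Big). \tag{5}
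$$

The two terms of each difference share the same $\chi$. All other samples, and all copies of $U_l$, are independent. Once drawn, $U_n$ is a fixed function of a finite window of past noise. If $\mathcal A$ is a box, it is a ReLU network.

To estimate $G(u)$, draw a fresh noise sequence and independent $j,k\sim p$, and set

$$
\hat G_i=x_j^{\mathsf T}Q_ix_k+u(\omega_0)^{\mathsf T}R_iu(\omega_0)-c_i+\varepsilon',\qquad
x_j=\frac{A^j\big(Bu(\omega_{-1-j})+w_{-1-j}\big)}{p_j}. \tag{6}
$$

## IV. Complexity Analysis

We reduce from deciding the truth of a quantified Boolean formula (QBF) with a 3-CNF matrix, which is PSPACE-complete [26].

A *coin sequence* for a filtration $(\mathcal F_t)$ is an adapted sequence $\xi_t\in\{\pm1\}$ in which $\xi_t$ is uniform given $\mathcal F_{t-1}$. The first lemma encodes a QBF in linear equations that must be solved online.

**Lemma 1** *(Online linear equations).* From a QBF $\Psi$ one can compute in polynomial time a system

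$$
E_tx_t+F_tx_{t-1}=b_t+\xi_td_t,\qquad x_t\in[0,1]^{n_x},\qquad t=1,\dots,L, \tag{7}
$$

with $F_1=0$ and all entries in $\{0,\pm1,\pm2\}$. Let $\mathrm{Res}$ be the sum of the absolute residuals of all its equations.

1. If $\Psi$ is true, there are functions $x_t(\xi_1,\dots,\xi_t)$ with $\mathrm{Res}=0$ for all signs.
2. If $\Psi$ is false, then $\mathbb E\,\mathrm{Res}\ge1/(4L)$ for every coin sequence and every adapted $(x_t)$.

The proof is in Appendix A. The second lemma uses one linear equation to force bounded inputs to turn Gaussian noise into coins.

Let $D\ge4$ be a power of two and $N=D^4$. Let $e_1,\dots,e_N\in\{\pm1\}^D$ be vectors whose coordinates are unbiased and four-wise independent when the index is uniform. For example, evaluate each polynomial of degree at most three over $\mathbb F_D$ at all points, and keep one bit of each value. Put $\mathcal Mz=N^{-1}\sum_iz_ie_i$ and $\mu_0=\sqrt{2/(\pi D)}$.

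**Lemma 2** *(Coins from Gaussian noise).* Let $0<\theta\le1/4$, $\theta^2D\ge36$, $(1-2\theta)\mu_0\le\mu\le(1-\theta)\mu_0$ and $g\sim\mathcal N(0,I_D)$.

1. With probability at least $1-\exp(-\theta^2D/24)$, the equation $\mathcal Mz=\mu g$ has a solution $z\in[-1,1]^N$.
2. Every random $z\in[-1,1]^N$ with $\mathbb E\|\mathcal Mz-\mu g\|^2\le\theta^2$ satisfies
$$\frac1N\sum_i\mathbb E\,\big|z_i-\operatorname{sign}(e_i^{\mathsf T}g)\big|\le5\sqrt\theta .$$

The proof is in Appendix B. Together, the lemmas give the main result.

**Theorem 1** *(Hardness of the saturated LQR).* Given a QBF $\Psi$ and an integer $\Gamma\ge2$, one can compute in time $\mathrm{poly}(|\Psi|,\log\Gamma)$ a saturated LQR with integer matrices $A,B$ and $A^2=0$, a rational $c\ge1$, and an integer $H$, with the following properties.

1. The numbers $n_s,n_a,H$ are at most $\mathrm{poly}(|\Psi|,\log\Gamma)$. The entries of $A,B$ and the number $c$ have magnitude at most $\mathrm{poly}(|\Psi|,\Gamma)$.
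2. If $\Psi$ is true, some policy has $J_0\le c$.
3. If $\Psi$ is false, then from every initial state every policy has
$$\mathbb E\sum_{t=0}^{H-1}\big(\|s_t\|^2+\|a_t\|^2\big)\ge H\Gamma c .$$
In particular, $J^*\ge\Gamma c$.

For the consequences, put $\sigma=n_s+n_a+\|A\|+\|B\|$. Algorithms read states to finitely many bits. A *circuit policy* is a Boolean circuit that maps the state, clipped and rounded down to a dyadic grid, and some random bits to an action. Finite-precision neural policies are of this kind.

**Corollary 1.** Fix $k\ge1$ and $0<\alpha<1$, and consider saturated LQRs with integer matrices and $A^2=0$.

1. *(Value.)* Approximating $J^*$ within a factor $n_s^k$ is PSPACE-hard, even with entries written in unary. With binary entries, this holds for the factor $2^{n_s^{b}}$, for an absolute constant $b>0$.
2. *(Feasibility.)* After adding one constraint with $Q_1=I$ and $R_1=I$, it is PSPACE-hard to distinguish infeasible instances from those in which some policy has $J_1\le c_1/2$.
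3. *(Learning.)* Suppose a randomized algorithm, even one given $A$ and $B$, runs $T$ steps in time $\mathrm{poly}(\sigma,T)$ and always has expected total cost at most $n_s^kTJ^*+\sigma^kT^{1-\alpha}$. Then $\mathrm{PSPACE}=\mathrm{BPP}$.
4. *(Representation.)* Suppose every instance has a circuit policy of size at most $\sigma^k$ with $J_0\le n_s^kJ^*$. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.

Appendix C proves Theorem 1 and Corollary 1. The next theorem, proved in Appendix D, shows that dimension alone does not cause the hardness.

**Theorem 2** *(Global optimality of Algorithm 1).* Let Assumption 1 hold and let $0<\varepsilon,\delta\le1/2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies every constraint of (1) and has $J_0\le J^*+\varepsilon\varrho^2$.

For an absolute constant $C$, the algorithm uses at most $(m+1)(\varepsilon\delta)^{-\kappa^C}$ transitions in expectation. Building the policy, and computing each action, take an expected number

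$$\mathrm{poly}(n_s,n_a,m)\,(\varepsilon\delta)^{-\kappa^C}$$

of arithmetic operations and projections.

The two theorems match in their qualitative dependence on $\kappa$. For constant $\Gamma$, the instances of Theorem 1 satisfy Assumption 1 with $\kappa=\mathrm{poly}(|\Psi|)$ and $\varrho^2=2n_s\le2J^*$. The cost of a finite-window policy can be estimated by simulation. Hence, for algorithms returning such policies, $\kappa^C$ cannot be improved to $\kappa^{o(1)}$ unless QBF has a randomized algorithm with running time $2^{|\Psi|^{o(1)}}$.

**Remark 1** *(What is borrowed and what is new).*

- **The protocol:** We use the interactive proof of Shamir [27], in the form due to Shen [28]. Verifiers with little memory also appear in [29]. What matters here is that the prover influences only $O(\log|\Psi|)$ bits of memory. Everything else the verifier remembers is exogenous noise.
- **The convexification:** The controlled memory has polynomially many states, so the classical flow formulation of an MDP [2] applies to it. A fractional control is then a randomized prover, and gains nothing from being fractional.
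- **The noise:** The use of four-wise independence in Lemma 2 is the fourth moment method [30]. To our knowledge, using it to extract coins through a saturated input is new.

## V. Applications

### A. Delay-Constrained Scheduling

In Example 1, a maximum-weight rate vector is found by a small linear program. Controlling delay is much harder.

**Theorem 3.** For every fixed $k$, it is PSPACE-hard to approximate the minimum average backlog in Example 1 within a factor $N_q^k$. This holds with polynomially bounded data, and even when twice the arrival rate lies in the capacity region. In particular, deciding whether an average delay limit can be met is PSPACE-hard.

The proof is in Appendix E. The theorem concerns general polyhedral rate regions, and makes no claim about the particular precoder of [1].

### B. Multistage Stochastic Linear Programming

Add slack variables $y_t^+-y_t^-$, with $y_t^\pm\ge0$, to the left side of (7), and minimize the expected sum of all slacks. The optimal value is $\min\mathbb E\,\mathrm{Res}$, so Lemma 1 gives the following.

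**Corollary 2.** It is PSPACE-hard to decide whether an $L$-stage stochastic linear program has value $0$ or value at least $1/(4L)$. This holds with complete recourse, deterministic matrices and costs with entries in $\{0,\pm1,\pm2\}$, and one independent fair coin per stage, which enters only the right-hand side.

Thus no randomized algorithm attains additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, unless $\mathrm{PSPACE}=\mathrm{BPP}$. This settles the case left open in [17] and proves the intractability anticipated in [19].

## VI. Conclusion

Convexity, stability and exact knowledge of the model do not make constrained stochastic control tractable. Bounding the inputs of the Gaussian LQR already makes it PSPACE-hard to approximate. Under standard complexity assumptions, the local guarantee and feasible start of [1] therefore cannot be replaced by a polynomial-time global guarantee for all such regulators. Under bounded conditioning, a global guarantee is available in every dimension.

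The algorithm assumes known $A$ and $B$, and its exponent is too large for practical use. The sharp dependence on $\kappa$ remains open.

## Appendix A: Proof of Lemma 1

**1. A game on a small graph.** A *coin game* consists of a node set $V$, a start node $v_0$ and a length $L$. For each $t\le L$ it also has an index $j(t)\le t$ and edge sets $\mathcal E_t^{+},\mathcal E_t^{-}\subset V\times V$. Given a coin sequence, a player chooses adapted nodes $v_t$. The player wins if $(v_{t-1},v_t)\in\mathcal E_t^{\xi_{j(t)}}$ for all $t$.

We construct a polynomial-size game that can always be won if $\Psi$ is true, and is won with probability at most $1/2$ if $\Psi$ is false.

We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable $X$ by new variables $Y_1,\dots,Y_r$, quantified existentially and innermost. Then add the cycle of implications $X\to Y_1\to\dots\to Y_r\to X$. Write the result as $\mathsf Q_1X_1\cdots\mathsf Q_nX_n\,\phi$.

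Let $q=n+n(n+1)/2$, and let $\mathbb F$ be a field of size $2^k\in[6q,12q]$. Represent a negated variable by $1-X_i$ and put

$$\tilde\phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big).$$

This polynomial has degree at most three in each variable. Writing $P|_b$ for the substitution $X_i=b$, define

$$\forall_iP=P|_0P|_1,\qquad\exists_iP=1-(1-P|_0)(1-P|_1),\qquad\mathsf L_iP=(1-X_i)P|_0+X_iP|_1 .$$

Let $O_1,\dots,O_q$ be the list

$$\mathsf Q_1,\mathsf L_1,\ \mathsf Q_2,\mathsf L_1,\mathsf L_2,\ \dots,\ \mathsf Q_n,\mathsf L_1,\dots,\mathsf L_n .$$

Set $P_q=\tilde\phi$ and $P_{l-1}=O_lP_l$. Each quantifier acts on a multilinear polynomial, so every $P_l$ has degree at most three in each variable. The operators $\mathsf L_i$ preserve values at Boolean points, so $P_0$ is the truth value of $\Psi$.

The game maintains a claim $y\in\mathbb F$, initially $1$, and values $r_i\in\mathbb F$ for the variables introduced so far. In round $l$, let $X_i$ be the variable of $O_l$.

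- The player chooses a univariate polynomial $h$ of degree at most three with $O_lh=y$. If $O_l=\mathsf L_i$, the left side is evaluated at the current $r_i$.
- The next $k$ coins define a new value of $r_i$, and the claim becomes $y=h(r_i)$.

The player wins if $y=\tilde\phi(r)$ after round $q$.

If $\Psi$ is true, the player always wins by choosing $h$ to be the restriction of $P_l$ to $X_i$, with the other variables set to their current values. Suppose instead that $y\ne P_{l-1}(r)$ before round $l$. Then every admissible $h$ differs from that restriction, so the new claim is correct with conditional probability at most $3/|\mathbb F|$. If $\Psi$ is false, the winning probability is therefore at most $3q/|\mathbb F|\le1/2$.

To write this as a coin game, let a node store nine field elements: $y$, the four coefficients of $h$, three buffers and a running product. Then $|V|=|\mathbb F|^9$ is polynomial.

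A node does not store $r$. When $r_i$ is needed, the game spends $k$ steps copying into a buffer the coins that last defined it. Their positions are known in advance, and they determine $j(t)$. The final test reads the variables of one clause at a time and updates the running product.

All moves are forced except the choice of $h$, which takes one step. The last step has edges only from nodes that pass the final test. Steps that need no coin have $\mathcal E_t^+=\mathcal E_t^-$.

**2. The equations.** Stage $t$ has a flow variable $f_t(e,\varsigma)$ for each sign $\varsigma$ and each $e\in\mathcal E_t^\varsigma$. It also has registers $z_{t,j}$ for $j\le t$. We pad the stages to a common dimension.

Let $\mathrm{out}_t(v)$ and $\mathrm{in}_t(v)$ be the total stage-$t$ flow leaving and entering $v$, and let $\mathrm{in}_0$ be the indicator of $v_0$. The equations are

$$
\begin{aligned}
&\mathrm{out}_t(v)=\mathrm{in}_{t-1}(v)\quad(v\in V), &&\text{(conservation)}\\
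&2z_{t,t}=1+\xi_t,\qquad 2z_{t,j}=2z_{t-1,j}\quad(j<t), &&\text{(storage)}\\
&\textstyle\sum_{e,\varsigma}\varsigma f_t(e,\varsigma)=2z_{t,j(t)}-1. &&\text{(gating)}
\end{aligned}
$$

If $\Psi$ is true, store the coins exactly and send a unit flow along the winning path. Then $\mathrm{Res}=0$.

**3. Rounding.** Given adapted variables in $[0,1]$, define a player who uses independent private randomness. At node $v$ and step $t$, the player takes an outgoing pair $(e,\varsigma)$ with probability

$$\frac{f_t(e,\varsigma)}{\max\{\mathrm{in}_{t-1}(v),\mathrm{out}_t(v)\}},$$

where $0/0=0$. The player resigns if no pair is taken or if $\varsigma\ne\xi_{j(t)}$.

Condition on all coins and variables. By induction, the probability of being at $v$ after step $t$ is at most $\mathrm{in}_t(v)$. So the probability of resigning at step $t$ is at most

$$\sum_v\big(\mathrm{in}_{t-1}(v)-\mathrm{out}_t(v)\big)^+ +\frac12\Big(\sum_{e,\varsigma}f_t(e,\varsigma)-\xi_{j(t)}\sum_{e,\varsigma}\varsigma f_t(e,\varsigma)\Big).$$

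The total flow differs from $1$ by at most the sum of the conservation residuals. The signed flow differs from $\xi_{j(t)}$ by at most the sum of the storage and gating residuals. Hence the second term is at most $\mathrm{Res}/2$.

Summing over $t$, the player loses with probability at most $(1+L/2)\,\mathbb E\,\mathrm{Res}\le2L\,\mathbb E\,\mathrm{Res}$. If $\Psi$ is false, the losing probability is at least $1/2$. ∎

## Appendix B: Proof of Lemma 2

We use two standard facts. First, if standard normal variables $X,Y$ are jointly Gaussian with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\mathbb EH_j(X)H_k(Y)=\rho^k\mathbf 1\{j=k\}$. Second, every $\ell$-Lipschitz function $f$ satisfies $\mathbb P(f(g)>\mathbb Ef(g)+\tau)\le\exp(-\tau^2/(2\ell^2))$ [31].

**1. Solvability.** Four-wise independence gives, for every $y\in\mathbb R^D$,

$$\frac1N\sum_ie_ie_i^{\mathsf T}=I,\qquad\frac1N\sum_i(e_i^{\mathsf T}y)^4\le3\|y\|^4 .$$

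By Hölder's inequality, $N^{-1}\sum_i|e_i^{\mathsf T}y|\ge\|y\|/\sqrt3$. The left side is the support function of $\mathcal Z=\mathcal M[-1,1]^N$. So $\mathcal Z$ contains the centered ball of radius $1/\sqrt3$.

The variables $X_i=e_i^{\mathsf T}g/\sqrt D$ are standard normal, with correlations $\rho_{ij}=e_i^{\mathsf T}e_j/D$. The function $\psi(x)=\operatorname{sign}(x)-\sqrt{2/\pi}\,x$ has no Hermite component of degree below three, and $\mathbb E\psi(X_i)^2\le1$. Therefore $|\mathbb E\psi(X_i)\psi(X_j)|\le|\rho_{ij}|^3$.

The point $\mathcal M\operatorname{sign}(X)=\mu_0g+\mathcal M\psi(X)$ lies in $\mathcal Z$, so

$$\mathbb E\operatorname{dist}(\mu_0g,\mathcal Z)^2\le\mathbb E\|\mathcal M\psi(X)\|^2\le\frac D{N^2}\sum_{i,j}\rho_{ij}^4\le\frac3D\le\frac{\theta^2}{12}.$$

The distance is $D^{-1/2}$-Lipschitz in $g$. It is therefore at most $\theta/\sqrt3$ with probability at least $1-\exp(-\theta^2D/24)$. On this event $\mu_0g\in(1+\theta)\mathcal Z$, and hence $\mu g\in\mathcal Z$.

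**2. Rigidity.** Since $|z_i|\le1$, we have $|X_i|\,|z_i-\operatorname{sign}X_i|=|X_i|-z_iX_i$. By the Cauchy-Schwarz inequality,

$$\frac1N\sum_i\mathbb E\big[|X_i|-z_iX_i\big]=\mu_0\sqrt D-\frac{\mathbb E\,g^{\mathsf T}\mathcal Mz}{\sqrt D}\le(\mu_0-\mu)\sqrt D+\theta\le3\theta .$$

The event $|X_i|\le\sqrt\theta$ has probability at most $\sqrt\theta$. These events contribute at most $2\sqrt\theta$ to the average of $\mathbb E|z_i-\operatorname{sign}X_i|$. Their complements contribute at most $3\theta/\sqrt\theta=3\sqrt\theta$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

**1. Removing the constant terms.** The saturated LQR has no constant input, so we replace the constant $1$ by an extra coin $\zeta_0$. Substituting $x_t=(\mathbf 1+x_t')/2$ in (7) and doubling gives

$$E_tx_t'+F_tx_{t-1}'=b_t'+2\xi_td_t,\qquad b_t'=2b_t-(E_t+F_t)\mathbf 1 .$$

Consider the following system, with all variables in $[-1,1]$:

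$$o_0=\zeta_0,\qquad o_t=o_{t-1},\qquad E_t\tilde x_t+F_t\tilde x_{t-1}-o_tb_t'=2\zeta_td_t .$$

If $\Psi$ is true, it is solved for all signs by $o_t=\zeta_0$ and $\tilde x_t=\zeta_0\,x_t'(\zeta_0\zeta_1,\dots,\zeta_0\zeta_t)$. It can also be solved online for all *real* $\zeta_t\in[-1,1]$. Indeed, average this solution over independent signs with means $\zeta_t$. The average stays in the cube and satisfies the linear equations. At stage $t$ it depends only on $\zeta_0,\dots,\zeta_t$.

Suppose $\Psi$ is false and $(\zeta_t)$ is a coin sequence. Then $\xi_t=\zeta_0\zeta_t$ is a coin sequence for $t\ge1$, and $x_t'=\zeta_0\tilde x_t$ is adapted. Let $\mathrm{Res}'$ be the total absolute residual of the new system. Since $|o_t-\zeta_0|\le\mathrm{Res}'$,

$$2\,\mathrm{Res}\le\Big(1+\sum_t\|b_t'\|_1\Big)\mathrm{Res}'.$$

Renumber the stages as $1,\dots,L$. We have obtained an integer system

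$$\bar E_ty_t+\bar F_ty_{t-1}=\zeta_t\bar d_t,\qquad y_t\in[-1,1]^{n_x+1},\qquad\bar F_1=0. \tag{8}$$

If $\Psi$ is true, (8) is solvable online for all $\zeta\in[-1,1]^L$. If $\Psi$ is false, its expected total absolute residual under any coin sequence is at least an explicit $\gamma=1/\mathrm{poly}(|\Psi|)$.

**2. Replacing coins by Gaussian noise.** Let $n_e$ be the number of scalar equations in (8). Choose $\theta\le1/4$, the reciprocal of a polynomially bounded integer, such that

$$\theta\sqrt{n_e}\le\gamma/3,\qquad5\sqrt\theta\sum_t\|\bar d_t\|_1\le\gamma/3 .$$

Put $H=L+2$ and $\Theta=16H\Gamma$. Let $D$ be the least power of two with $\theta^2D\ge48\ln(2L\Theta/\theta^2)$. Choose $\mu$ as in Lemma 2, equal to an integer multiple of $\theta/D$.

The new stage-$t$ variable is $v_t=(z_t,y_t^1,\dots,y_t^N)$, with all coordinates in $[-1,1]$. The equations are

$$\mathcal Mz_t=\mu g_t,\qquad\bar E_ty_t^i+\bar F_ty_{t-1}^i=z_{t,i}\,\bar d_t\quad(i=1,\dots,N), \tag{9}$$

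where $g_t\sim\mathcal N(0,I_D)$ is revealed at stage $t$ and is independent of the past.

If $\Psi$ is true, let $z_t$ be the least-norm solution in the cube when one exists, and $0$ otherwise. By Step 1, all copies of (8) can then be solved exactly. Since $\mathbb E\|\mu g_t\|^4\le3$, Lemma 2 and the Cauchy-Schwarz inequality bound the expected total squared residual by

$$\sqrt3\,L\exp(-\theta^2D/48)\le\theta^2/\Theta .$$

If $\Psi$ is false, every adapted choice has expected total squared residual greater than $\theta^2$. Suppose not. Then each copy of (8) has expected absolute residual at most $\theta\sqrt{n_e}\le\gamma/3$. By Lemma 2, some fixed index $i$ satisfies

$$\sum_t\|\bar d_t\|_1\,\mathbb E\big|z_{t,i}-\operatorname{sign}(e_i^{\mathsf T}g_t)\big|\le\gamma/3 .$$

For the coin sequence $\zeta_t=\operatorname{sign}(e_i^{\mathsf T}g_t)$, the variables $y_t^i$ then have expected residual at most $2\gamma/3$ in (8). This contradicts Step 1.

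Now multiply all equations in (9) by $N/\theta$. Their coefficients become integers of magnitude $\mathrm{poly}(|\Psi|,\log\Gamma)$. The two bounds on the squared residual become $N^2/\Theta$ and $N^2$.

**3. A time-invariant regulator.** We start a new instance of (9) at every time step. The action $a_t=(a_t^1,\dots,a_t^L)$ has one block for each stage. The noise is $w_t=(w_t^1,w_t^2,w_t^3)$, and $w_t^1$ has blocks $w_t^{1,1},\dots,w_t^{1,L}\in\mathbb R^D$.

Define integer matrices $\mathbf E,\mathbf F,\mathbf G$ so that the $l$-th block of

$$r_t=\mathbf Ea_t+\mathbf Fa_{t-1}+\mathbf Gw_{t-1}^1$$

is the scaled stage-$l$ residual of (9) at $v_l=a_t^l$, $v_{l-1}=a_{t-1}^{l-1}$ and $g_l=w_{t-1}^{1,l}$. For an integer gain $K$, let the dynamics be

$$
\begin{aligned}
s_{t+1}^1&=w_t^1,\\
s_{t+1}^2&=Ka_t+w_t^2,\\
s_{t+1}^3&=K^2\mathbf Gs_t^1+K\mathbf Fs_t^2+K^2\mathbf Ea_t+w_t^3 .
\end{aligned}
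$$

The matrix $A$ maps the first two blocks into the third and annihilates the third, so $A^2=0$. For $t\ge1$,

$$s_{t+1}^3=K^2r_t+\nu_t,\qquad\nu_t=K\mathbf Fw_{t-1}^2+w_t^3 .$$

Put $P=n_s+2n_a+\|\mathbf F\|_{\mathrm F}^2$, $K=\lceil\sqrt{P\Theta}\,\rceil$ and $c=4K^4N^2/\Theta$. These choices satisfy part 1. Under any policy and for $t\ge1$,

$$\mathbb E\big[\|\nu_t\|^2+\|s_t^1\|^2+\|s_t^2\|^2+\|a_t\|^2\big]\le PK^2\le c/4. \tag{10}$$

If $\Psi$ is true, use the online solution from Step 2 and set $a_t^l=v_l(w_{t-l}^{1,1},\dots,w_{t-1}^{1,l})$ for $t\ge l$. This is a valid policy, because the arguments have been observed in $s^1$. For $t>L$ we have $\mathbb E\|r_t\|^2\le N^2/\Theta$. By (10),

$$J_0\le2K^4N^2/\Theta+2(c/4)=c .$$

If $\Psi$ is false, take any policy and any initial state. Let $\mathcal F_l$ be generated by $w_0,\dots,w_{l-1}$ and the private randomness of the policy. Step 2 applies to $v_l=a_l^l$ and $g_l=w_{l-1}^{1,l}$, and gives $\sum_{t=1}^L\mathbb E\|r_t\|^2\ge N^2$. Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ and (10),

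$$\sum_{t=1}^L\mathbb E\|s_{t+1}^3\|^2\ge\frac{K^4N^2}2-\frac{Lc}4=2H\Gamma c-\frac{Lc}4\ge H\Gamma c .$$

Applying this conditionally to consecutive blocks of $H$ steps gives $J^*\ge\Gamma c$. ∎

### B. Proof of Corollary 1

Since $n_s\le\mathrm{poly}(|\Psi|,\log\Gamma)$, we can choose $\Gamma=\mathrm{poly}(|\Psi|)$ with $\Gamma\ge4n_s^{2k}$. This proves part 1 for unary entries. For binary entries, take $\Gamma=2^{|\Psi|}$. Part 2 follows with $c_1=2c$.

For parts 3 and 4, keep $\Gamma$ polynomial, so that $\sigma$ and $c$ are polynomial too. Because $A^2=0$ and the actions are bounded, the cost of polynomially many steps from a polynomially bounded state has a polynomial second moment. Its mean can therefore be estimated within $1/10$ by polynomially many simulations.

It suffices to simulate the noise to polynomially many bits. Each new state coordinate has conditional density at most one, so it lies exponentially close to a rounding boundary only with exponentially small probability.

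For part 3, take a polynomial multiple $T$ of $H$ with $\sigma^kT^{-\alpha}\le1$. The expected average cost of the algorithm is at most $n_s^kc+1\le\Gamma c/2$ if $\Psi$ is true. It is at least $\Gamma c$ if $\Psi$ is false. Simulation distinguishes the two cases.

For part 4, suppose $\Psi$ is true. The assumed circuit policy has $J_0\le\Gamma c/4$. So there is a state $s$ from which its expected $H$-step cost is at most $H\Gamma c/3$. In particular, $\|s\|^2\le H\Gamma c/3$.

Round $s$ down to a sufficiently large polynomial number of bits. The input to the circuit is unchanged, and the Gaussian law of the next state changes by an exponentially small amount in total variation. The expected $H$-step cost thus stays below $H\Gamma c/2$.

Merlin sends the circuit and the rounded state. Arthur checks that its squared norm is at most $H\Gamma c$, clips all actions to the cube, and simulates. If $\Psi$ is false, every such message has expected cost at least $H\Gamma c$, by part 3 of Theorem 1. Hence QBF is in MA. ∎

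## Appendix D: Proof of Theorem 2

**1. Stationary processes suffice.** Let $x_u(\omega_0)$ be the stationary state in (3). Since $\sum_k\|A^k\|\le\kappa^2$, we have $\|x_u\|\le\kappa^4$ and $\|x_u-x_{u'}\|\le\kappa^3\|u-u'\|$. So each $J_i$ takes values in $[0,\kappa^{10}]$ and is $\kappa^{10}$-Lipschitz on $\mathcal U$. We discard constraints with $c_i>\kappa^{10}$, which hold on all of $\mathcal U$.

Given a policy $\pi$, let $u^t$ and $x^t$ be the conditional means of $a_t$ and $s_t$ given $(w_{t-1},\dots,w_0)$. Regard them as functions of the first $t$ entries of a past noise sequence. Then $u^t\in\mathcal U$ and

$$x^{t+1}(\omega_0)=Ax^t(\omega_{-1})+Bu^t(\omega_{-1})+w_{-1}.$$

Average over $t<T$. The averages $\bar x_T,\bar u_T$ satisfy the stationary recursion up to the error $(x^T-x^0)/T$, so $\|\bar x_T-x_{\bar u_T}\|=O(1/T)$. Jensen's inequality gives $\limsup_TJ_i(\bar u_T)\le J_i(\pi)$.

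The set $\mathcal U$ is weakly compact and each $J_i$ is weakly lower semicontinuous. Hence some $u\in\mathcal U$ has $J_i(u)\le J_i(\pi)$ for all $i$. Conversely, a finite-window $u\in\mathcal U$ defines a policy with average costs $J_i(u)$.

**2. The inner recursion.** Set

$$\Lambda=2\kappa^{11}+1,\qquad\eta=\frac1{2\kappa^7(1+\Lambda)},\qquad\rho=1-\frac\eta\kappa,\qquad M=\Big\lceil\frac{128}{1-\rho}\Big\rceil .$$

Fix $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$. Differentiating with (3) and using stationarity gives

$$\tfrac12\nabla\mathcal L(u)(\omega_0)=Ru(\omega_0)+\sum_{j,k\ge0}B^{\mathsf T}(A^{\mathsf T})^jQA^k\,\mathbb E\big[Bu(\omega_{j-k})+w_{j-k}\mid\omega_0\big].$$

Thus $\mathbb E_\chi\mathcal T_\chi=\mathcal T$. We have $\|W\|\le\kappa^6(1+\Lambda)$. For fixed $j,k$, the sequence $\omega_{j-k}$ has the same law as $\omega_0$. Therefore

$$\mathbb E\|\mathcal T_\chi u-\mathcal T_\chi u'\|^2\le4\|u-u'\|^2,\qquad\mathbb E\|\mathcal T_\chi0\|^2\le1. \tag{11}$$

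The same bounds show that half the Hessian of $\mathcal L$ lies between $I/\kappa$ and $I/\eta$. So $\mathcal T$ is an affine $\rho$-contraction, and the minimizer $u^*$ of $\mathcal L$ on $\mathcal U$ satisfies $u^*=\Pi\,\mathcal Tu^*$.

Let $\epsilon_n^2=\mathbb E\|U_n-u^*\|^2$. By telescoping, the argument of $\Pi$ in (5) has mean $\mathcal T(\mathbb EU_{n-1})$. Its summands are independent and $\Pi$ is nonexpansive, so (11) gives

$$\epsilon_n^2\le\rho^2\epsilon_{n-1}^2+M^{-n}+4\sum_{l=1}^{n-1}M^{-(n-l)}(\epsilon_l+\epsilon_{l-1})^2 .$$

We claim that $\epsilon_n^2\le\rho^n$. This holds for $n=0$. If it holds below $n$, then since $\rho\ge1/2$,

$$\epsilon_n^2\le\rho^{n+1}+32\sum_{l=0}^{n-1}M^{-(n-l)}\rho^l\le\rho^n\Big(\rho+\frac{128}M\Big)\le\rho^n .$$

Let $Z_n$ count the uses of samples and projections in one evaluation of $U_n$. Then $Z_0=0$ and

$$Z_n\le1+M^n+\sum_{l=1}^{n-1}M^{n-l}(1+2Z_l+2Z_{l-1}),$$

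so $Z_n\le(8M)^n$ by induction. For $\tau\le1/2$, take $n=\lceil2\ln(1/\tau)/(1-\rho)\rceil$. Then

$$\mathbb E\|U_n-u^*\|\le\tau,\qquad Z_n\le\tau^{-\kappa^{O(1)}}. \tag{12}$$

**3. The multipliers.** Set $\varepsilon'=\varepsilon/(2\kappa^{11})$, and let $J'$ be the minimum of $J_0$ on $\mathcal U$ subject to $G\le0$. Mix an optimal point with the strictly feasible point, giving the latter weight $\kappa\varepsilon'$. This shows $J'\le J^*+\varepsilon/2$.

The tightened problem has Slater margin at least $1/(2\kappa)$. By convex duality, it has an optimal multiplier of $\ell_1$-norm at most $2\kappa^{11}=\Lambda-1$. Consequently, for all $u\in\mathcal U$,

$$\Phi(u):=J_0(u)-J'+\Lambda\max_iG_i(u)^+\ \ge\ \max_iG_i(u)^+\ \ge\ 0. \tag{13}$$

The estimate (6) is unbiased. The fourth-moment assumption gives $\mathbb E\|\hat G\|^2\le S^2$ with $S=\sqrt{m+1}\,\kappa^{11}$. Take $\beta=\Lambda/(S\sqrt{N_0})$. Expanding $\|\lambda^{\nu+1}-\lambda\|^2$ and summing gives, for every admissible $\lambda$,

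$$\sum_\nu(\lambda-\lambda^\nu)^{\mathsf T}\hat G^\nu\le\frac{\Lambda^2}{2\beta}+\frac\beta2\sum_\nu\|\hat G^\nu\|^2 .$$

The errors $\hat G^\nu-G(U^\nu)$ are martingale differences, so their sum has expected norm at most $S\sqrt{N_0}$. Hence

$$\mathbb E\max_\lambda\frac1{N_0}\sum_\nu(\lambda-\lambda^\nu)^{\mathsf T}G(U^\nu)\le\frac{2\Lambda S}{\sqrt{N_0}} .$$

By (12) and weak duality,

$$\mathbb E\big[J_0(U^\nu)+(\lambda^\nu)^{\mathsf T}G(U^\nu)\big]\le J'+(1+\Lambda)\kappa^{10}\tau .$$

Adding the last two bounds and using convexity,

$$\mathbb E\,\Phi(\bar U)\le(1+\Lambda)\kappa^{10}\tau+\frac{2\Lambda S}{\sqrt{N_0}} .$$

Choose $\tau=\delta\varepsilon'/(2(1+\Lambda)\kappa^{10})$ and $N_0=\lceil(4\Lambda S/(\delta\varepsilon'))^2\rceil$. Then $\mathbb E\,\Phi(\bar U)\le\delta\varepsilon'$. By Markov's inequality, $\Phi(\bar U)\le\varepsilon'$ with probability at least $1-\delta$. On this event, (13) gives $J_i(\bar U)\le c_i$ for $i\ge1$, and $J_0(\bar U)\le J'+\varepsilon'\le J^*+\varepsilon$.

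The algorithm draws $O(N_0Z_n)$ geometric indices, each with mean below $\kappa$. The number of noise samples is at most linear in their number and their sum. The work is polynomial in these quantities and the dimensions. The stated bounds follow from (12). ∎

## Appendix E: Proof of Theorem 3

Start from (7). For each coordinate $x$ of each $x_t$, create two queues labeled $+$ and $-$. The channel cycles through phases $1,\dots,T$ and carries a fresh fair coin in each phase, so it has $2T$ states. Every queue receives one unit in phase $1$.

In phases $1,\dots,L+1$, the queues of stage $t$ can be served only in phase $t$, at rates $p^\pm$, and in phase $t+1$, at rates $\bar p^\pm$. We impose $p^++p^-\le1$ and $\bar p^++\bar p^-\le1$. The intended values are

$$p^+=\bar p^-=x,\qquad p^-=\bar p^+=1-x .$$

Write each stage-$t$ equation as two inequalities. In each one, rewrite every term $ax$ with $a<0$ as $a+|a|(1-x)$, and move the constants to the right. Then substitute the rates $p^+,p^-$ of stage $t$ for $x_t,1-x_t$, and the rates $\bar p^-,\bar p^+$ of stage $t-1$ for $x_{t-1},1-x_{t-1}$.

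The resulting inequalities have nonnegative coefficients, and we add them to the rate region of phase $t$. If a right side is negative, then some equation cannot be satisfied and $\Psi$ is false. In that case we output a fixed no-instance.

There is no service in phases $L+2,\dots,T-1$. In phase $T$, all queues can be served simultaneously at rate $2$. So twice the arrival rate lies in the capacity region.

If $\Psi$ is true, the intended rates empty all queues by the end of phase $L+1$. The average backlog is then at most $N_qL/T$.

If $\Psi$ is false, consider any policy during one cycle. Let $\Delta$ be the total backlog after phase $L+1$, and define $x=p^+$ for each pair of queues. The shortfalls $\Delta^\pm=(1-p^\pm-\bar p^\pm)^+$ of a pair satisfy $\Delta^++\Delta^-\le\Delta$. The pair constraints give

$$\bar p^+\ge1-x-\Delta^+,\qquad\bar p^-\ge x-\Delta^-,\qquad p^-\ge\bar p^+-\Delta^-\ge1-x-\Delta .$$

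So every rate is at least its intended value minus $\Delta$. It follows that $\mathrm{Res}\le S_0\Delta$, where $S_0$ is the sum of the absolute entries of all $E_t$ and $F_t$.

Lemma 1 now gives $\mathbb E\Delta\ge1/(4LS_0)$. This backlog remains until phase $T$. For $T\ge2L+2$, the average backlog is therefore at least $1/(8LS_0)$. The ratio between the two cases is at least $T/(8N_qL^2S_0)$, which exceeds $N_q^{2k}$ for a polynomial $T$. ∎

## References

[1] C. Tian, A. Liu, G. Huang, and W. Luo, "Successive convex approximation based off-policy optimization for constrained reinforcement learning," arXiv:2105.12545, 2021.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[3] K. Yu, S. Bae, and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093, 2026.

[4] K. Yu, B. Baek, and D. Lee, "Learning weakly communicating average-reward CMDPs: Strong duality and improved regret," arXiv:2605.11586, 2026.

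[5] Q. Bai, W. U. Mondal, and V. Aggarwal, "Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm," *NeurIPS*, 2024.

[6] A. Satheesh, P. K. Barman, W. U. Mondal, and V. Aggarwal, "Global convergence of average reward constrained MDPs with neural critic and general policy parameterization," arXiv:2603.07698, 2026.

[7] A. Gattami, "Generalized linear quadratic control," *IEEE Trans. Autom. Control*, 2010.

[8] A. Cohen, T. Koren, and Y. Mansour, "Learning linear-quadratic regulators efficiently with only √T regret," *ICML*, 2019.

[9] W. M. Wonham and W. F. Cashman, "A computational approach to optimal control of stochastic saturating systems," *Int. J. Control*, 1969.

[10] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Syst. Control Lett.*, 2009.

[11] D. Chatterjee, P. Hokayem, and J. Lygeros, "Stochastic receding horizon control with bounded control inputs: A vector space approach," *IEEE Trans. Autom. Control*, 2011.

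[12] C. H. Papadimitriou, "Games against nature," *J. Comput. Syst. Sci.*, 1985.

[13] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, 1997.

[14] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell, "A note on the representational incompatibility of function approximation and factored dynamics," *NIPS*, 2002.

[15] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, 1999.

[16] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[17] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Math. Program.*, 2006.

[18] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A comment on 'Computational complexity of stochastic programming problems'," *Math. Program.*, 2016.

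[19] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*. Springer, 2005.

[20] G. Lan, "Complexity of stochastic dual dynamic programming," *Math. Program.*, 2022.

[21] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Math. Program.*, 2021.

[22] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," preprint, 2025.

[23] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing with general correlations," preprint, 2025.

[24] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger, "Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations," *Proc. R. Soc. A*, 2020.

[25] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," *Appl. Math. Optim.*, 2025.

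[26] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *STOC*, 1973.

[27] A. Shamir, "IP = PSPACE," *J. ACM*, 1992.

[28] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, 1992.

[29] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[30] B. Berger, "The fourth moment method," *SIAM J. Comput.*, 1997.

[31] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
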